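\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem*{hyp}{Hypotheses (H)}

\begin{document}

\title{Counting the Slow Modes of Persistent Multiagent Systems via Volume Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine how many modes of a first-order multiagent system can converge to consensus slowly. We assume that the weights lie in $[0,1]$, that the kernel equals one at the origin, and that the graph averaged over any window of length $\tau$ has scrambling coefficient at least $\mu\in(0,1)$. The number of modes with decay rate at most $\gamma$ is then bounded independently of the number of agents if and only if $\gamma<\mu$. For $0<\gamma\le\mu-1/\tau$, we find its largest value up to constants depending only on $\mu$. This value is of order $\gamma^{-1}e^{2(1-\mu)\gamma\tau}$ when $\gamma\tau$ is large. For linear balanced systems with persistent algebraic connectivity, we obtain the same threshold and the same exponential growth rate in $\tau$.
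\end{abstract}

\section{Introduction}

Cooperative systems can reach consensus even though their interaction graph is disconnected at every instant, provided that it is connected on average \cite{Moreau2005}. Quantitative versions of this principle usually bear on the \textit{diameter} or the \textit{variance} of the agents, which are governed respectively by the scrambling coefficient and the algebraic connectivity of the graph, see \cite{Motsch2014}. Exponential variance decay for symmetric graphs whose time averages have positive algebraic connectivity was obtained in \cite{BF,BPS}. Bonnet-Weill and Sigalotti \cite{BWS} then used a compactness argument to cover linear balanced systems, and to prove that the diameter decays exponentially on directed graphs whose averages over windows of length $\tau$ have scrambling coefficient at least $\mu$.

Later contributions have focused on the value of the rate. Ancona, Bentaibi and Rossi gave explicit contraction factors under an integral scrambling condition \cite{ABR1} and under Moreau's condition \cite{ABR2}, and excitation levels that decay in time are treated in \cite{CCP}. The rates of \cite{ABR1,ABR2} are exponentially small in $\tau$, whereas a constant graph with scrambling coefficient $\mu$ contracts at rate $\mu$. It is also known in related settings that switching can cause a real loss. We mention the discrete-time example presented in \cite{OT}, and the work of Chitour, Mason and Prandi \cite{CMP} on the worst rate of persistently excited gradient flows in fixed dimension. All these results concern the slowest mode. They do not say whether the loss affects a few directions of the state space or most of them.

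\medskip

The purpose of this article is to answer that question for the systems
\begin{equation}
\label{eq:Sys}
\dot x_i(t)=\frac1N\sum_{j=1}^N a_{ij}(t)\,\phi(|x_i(t)-x_j(t)|)\,(x_j(t)-x_i(t))
\end{equation}
studied in \cite{BWS}, with $a_{ij}(t)\in[0,1]$, $\phi(0)=1$ and $\mu\in(0,1)$. We split the variance into its principal components, and count those whose amplitude decays at rate at most $\gamma$. For linear periodic systems, this amounts to counting Floquet exponents. Let $\N_\eta$ be the supremum of this count over all scrambling-persistent signals, numbers of agents, dimensions and initial data. Theorem~\ref{thm:Main1} states that $\N_\eta$ is finite exactly when $\gamma<\mu$, and that for $0<\gamma\le\mu-1/\tau$ one has
\begin{equation}
\label{eq:W}
1+\N_\eta\;\asymp\;\W:=1+\frac{\tau\,e^{2(1-\mu)\gamma\tau}}{\gamma\tau+\log\big(1+\frac1{\gamma\tau}\big)},
\end{equation}
with constants depending only on $\mu$. Thus the rate in \cite{BWS} can be raised to any value below $\mu$ after discarding a number of modes that does not depend on $N$, and \eqref{eq:W} says how many must be discarded. For long windows, the worst case is of order $\tau/\log(1/\gamma\tau)$ at rates $\gamma\ll1/\tau$, as long as this quantity is large. It is of order $\tau$ at the rate $1/\tau$, and of order $e^{2(1-\mu)\gamma\tau}$ at a fixed rate $\gamma\in(0,\mu)$. By comparison, a standard Hilbert--Schmidt estimate shows that a constant symmetric graph has at most $(\mu-\gamma)^{-2}$ such modes. In Theorem~\ref{thm:Main2}, we show that the threshold $\mu$ and the exponent $2(1-\mu)\gamma$ are unchanged for linear connectivity-persistent systems, even on undirected graphs. Higher Lyapunov exponents have been studied for particular random consensus models, see e.g.\ \cite{CV}, but we know of no earlier bound on the number of slow modes under persistence conditions that is independent of $N$.

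The lower bounds come from a relay. A group of agents may ignore the others for a time $(1-\mu)\tau$, during which its state does not decay. Before rejoining them, it passes this state to another group through a graph built from a Hadamard matrix, which transmits about $q$ independent numbers with an attenuation of $q^{-1/2}$. The upper bounds show that no signal does substantially better, and rest on two estimates for $k$-dimensional volumes. The first uses the trace method from the dimension theory of attractors \cite{CFT,Temam}, in a norm whose weights anticipate the silent periods of each agent. One term of these weights is an integral correction of the kind used in \cite{MM}. The second combines the adjoint weights of Touri and Nedi\'c \cite{TN} with the isotropy argument from the higher-order Cheeger inequalities of Lee, Oveis Gharan and Trevisan \cite{LOT}.

\medskip

Section~\ref{sec:Prelim} contains definitions and elementary facts. Scrambling-persistent topologies are treated in Section~\ref{sec:Scr}, and connectivity-persistent ones in Section~\ref{sec:Con}.

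\section{Preliminaries}
\label{sec:Prelim}

\subsection{Multiagent dynamics and their decay rates}

We consider $N\ge2$ agents with positions $\xb=(x_1,\dots,x_N)\in(\R^d)^N$, evolving by \eqref{eq:Sys} under the following assumptions.

\begin{hyp}\hfill
\begin{enumerate}
\item[$(i)$] The weights $a_{ij}:\R_+\to[0,1]$ are measurable, and $a_{ii}\equiv1$.
\item[$(ii)$] The kernel $\phi:\R_+\to(0,+\infty)$ is locally Lipschitz, and $\phi(0)=1$.
\end{enumerate}
\end{hyp}

The condition $\phi(0)=1$ only fixes the unit of time. Let $\bar{\xb}:=\frac1N\sum_i x_i$. The \textit{principal variances} $\V_1(\xb)\ge\V_2(\xb)\ge\dots$ are the eigenvalues of the matrix $\frac1N\sum_i(x_i-\bar{\xb})(x_i-\bar{\xb})^\top$, followed by zeros. Their sum is the variance $\V(\xb)=\frac1N\sum_i|x_i-\bar{\xb}|^2$.

\begin{Def}[Decay rates]
The $k$-th \textnormal{decay rate} of a solution of \eqref{eq:Sys} is
\begin{equation*}
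\gamma_k(\xb):=\liminf_{t\to+\infty}\,-\frac1{2t}\log\V_k(\xb(t))\in[0,+\infty].
\end{equation*}
\end{Def}

These rates are nondecreasing in $k$, and infinite for $k\ge N$. The first one is the decay rate of the diameter. The $k$-th one is the decay rate of the distance from the agents to the best-fitting affine subspace of dimension $k-1$.

We write $A=(a_{ij})$, and define the normalised degrees and the Laplacian by
\begin{equation*}
d_i:=\frac1N\sum_{j=1}^N a_{ij}\in[0,1],\qquad L:=\mathrm{diag}(d_1,\dots,d_N)-\tfrac1N A.
\end{equation*}
Let $\Phi(t,s)$ be the transition matrix of $\dot x=-L(t)x$ in $\R^N$. For $t\ge s$, it is row-stochastic with positive diagonal. Let $Q$ be the orthogonal projector onto $\one^\perp$, so that $Q\Phi=Q\Phi Q$. We denote by $\sigma_1\ge\sigma_2\ge\dots$ the singular values of a linear map between Euclidean spaces, and set $\omega_k:=\sigma_1\cdots\sigma_k\ge\sigma_k^k$. This is the norm of the $k$-th exterior power, that is, the largest factor by which the map multiplies $k$-dimensional volumes. In particular, $\omega_k$ is submultiplicative.

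If $X$ is the matrix with rows $x_i^\top$, then $\V_k(\xb)=\sigma_k(QX)^2/N$. Hence, when $\phi\equiv1$,
\begin{equation}
\label{eq:Sing}
\V_k(\xb(t))\le\sigma_k(Q\Phi(t,0))^2\,\V_1(\xb(0)),
\end{equation}
with equality if $d=N$ and $X(0)=I$. If moreover $A(\cdot)$ is periodic, the number of rates of this last solution that do not exceed $\gamma$ is the codimension of the space of scalar initial data converging at a rate greater than $\gamma$.

Our upper bounds will take the form
\begin{equation}
\label{eq:Vol}
\omega_k(\Phi(t,s))^{1/k}\le\alpha\,e^{-\gamma'(t-s)}\qquad\text{for all }t\ge s\ge0.
\end{equation}
We shall use the following trace formula, see \cite[Chapter V]{Temam}. If $y^1,\dots,y^k$ are independent solutions of a linear system $\dot y=\Lambda(t)y$, and $P(t)$ is the orthogonal projector onto their span, then almost everywhere
\begin{equation}
\label{eq:Trace}
\frac{\mathrm d}{\mathrm dt}\log|y^1\wedge\dots\wedge y^k|=\tr(\Lambda(t)P(t)).
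\end{equation}

\subsection{Persistent topologies and their counting functions}

The \textit{scrambling coefficient} of $A$ is $\eta(A):=\min_{i,j}\frac1N\sum_l\min\{a_{il},a_{jl}\}$. The matrix $A$ is \textit{balanced} if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. In that case, its \textit{algebraic connectivity} $\lambda_2(A)$ is the best constant in the inequality
\begin{equation}
\label{eq:Lambda}
\frac1{2N^2}\sum_{i,j=1}^Na_{ij}|x_i-x_j|^2\ge\lambda_2(A)\,\V(\xb).
\end{equation}

\begin{Def}[Persistent signals \cite{BWS}]
Given $\tau>0$ and $\mu\in(0,1)$, let $\bar A(t):=\frac1\tau\int_t^{t+\tau}A(s)\dd s$. A signal belongs to $\G_\eta(\tau,\mu)$ if $\eta(\bar A(t))\ge\mu$ for all $t\ge0$. It belongs to $\G_{\lambda_2}(\tau,\mu)$ if it is balanced at almost every time and $\lambda_2(\bar A(t))\ge\mu$ for all $t\ge0$.
\end{Def}

By \cite[Theorem 1]{BWS}, the diameter of any solution of \eqref{eq:Sys} driven by a signal in $\G_\eta(\tau,\mu)$ tends to zero exponentially.

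\begin{Def}[Counting functions]
Given a kernel $\phi$ and a rate $\gamma>0$, we set
\begin{equation*}
\N_\eta(\tau,\mu,\gamma):=\sup\ \#\{k\ge1:\gamma_k(\xb)\le\gamma\},
\end{equation*}
the supremum being taken over all $N$ and $d$, and all solutions of \eqref{eq:Sys} driven by signals in $\G_\eta(\tau,\mu)$. The number $\N_{\lambda_2}(\tau,\mu,\gamma)$ is defined in the same way from $\G_{\lambda_2}(\tau,\mu)$, with $\phi\equiv1$.
\end{Def}

From now on, we write $\theta:=(1-\mu)\tau$. The letters $c$ and $C$ denote positive constants depending only on $\mu$, which may change from line to line. Our volume estimates use persistence only through the following consequence.

\begin{prop}[Persistence of the degrees]
\label{prop:Deg}
Every signal in $\G_\eta(\tau,\mu)\cup\G_{\lambda_2}(\tau,\mu)$ satisfies, for all $i$ and $t\ge0$,
\begin{equation}
\label{eq:Deg}
\int_t^{t+\tau}d_i(s)\dd s\ge\mu\tau,\qquad\text{or equivalently}\qquad\int_t^{t+\tau}(1-d_i(s))\dd s\le\theta.
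\end{equation}
\end{prop}

\begin{proof}
In the first case, $\frac1N\sum_j\bar a_{ij}\ge\eta(\bar A)\ge\mu$. In the second, testing \eqref{eq:Lambda} on the indicator of agent $i$ and using balance gives $\sum_{j\ne i}\bar a_{ij}\ge\mu(N-1)$. It remains to add $\bar a_{ii}=1$.
\end{proof}

\section{Sharp count of slow modes for scrambling-persistent topologies}
\label{sec:Scr}

This section is devoted to our main result, in which $\W$ is the quantity defined in \eqref{eq:W}.

\begin{thm}[Number of slow modes under scrambling persistence]
\label{thm:Main1}
Let $\mu\in(0,1)$ and $\tau>0$, and assume Hypotheses \textnormal{(H)}.
\begin{enumerate}
\item[$(i)$] For $\gamma>0$, the number $\N_\eta(\tau,\mu,\gamma)$ is finite if and only if $\gamma<\mu$.
\item[$(ii)$] There are $c,C>0$ depending only on $\mu$ such that, whenever $0<\gamma\le\mu-1/\tau$,
\begin{equation*}
c\,\W\le1+\N_\eta(\tau,\mu,\gamma)\le C\,\W.
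\end{equation*}
The lower bound is achieved by periodic $\{0,1\}$-valued signals in which every link is active during a fraction at least $\mu$ of every window. If one only allows $N\le N_0$ agents, for some $N_0\ge2$, the same estimates hold with $\min\{N_0,\W\}$ in place of $\W$.
\item[$(iii)$] If $\phi\equiv1$ and $0<\gamma\le\mu-1/\tau$, there is $\alpha>0$ depending only on $(\tau,\mu,\gamma)$ such that
\begin{equation*}
\V_k(\xb(t))\le\alpha^2e^{-2\gamma t}\,\V(\xb(0))
\end{equation*}
for all $k\ge C\W$, all $t\ge0$ and every solution driven by a signal in $\G_\eta(\tau,\mu)$.
\end{enumerate}
\end{thm}

We first reduce the problem to the linear dynamics.

\begin{lem}[Transfer to nonlinear kernels]
\label{lem:Nonlin}
Let $A(\cdot)\in\G_\eta(\tau,\mu)$.
\begin{enumerate}
\item[$(a)$] If \eqref{eq:Vol} holds, then $\gamma_k(\xb)\ge\gamma'$ for every solution of \eqref{eq:Sys}.
\item[$(b)$] If $A(\cdot)$ is periodic and $\sigma_k(Q\Phi(t,0))\ge e^{-\gamma t}$ for all $t\ge0$, then the solution of \eqref{eq:Sys} with $d=N$ and $X(0)=I$ satisfies $\gamma_k(\xb)\le\gamma$.
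\end{enumerate}
\end{lem}

\begin{proof}
Along a given solution, we have $\dot X=(-L(t)+R(t))X$, where $R(t)$ is the Laplacian of the weights $a_{ij}(1-\phi(|x_i-x_j|))$. Thus $R(t)\one=0$, and $\|R(t)\|$ decays exponentially by \cite[Theorem 1]{BWS} and Hypotheses (H). Let $\widetilde\Phi$ be the transition matrix of this perturbed linear system, so that $X(t)=\widetilde\Phi(t,0)X(0)$.

The generators of the $k$-th exterior powers of $\Phi$ and $\widetilde\Phi$ differ by an operator of norm at most $k\|R(t)\|$. Under \eqref{eq:Vol}, variation of constants and Gr\"onwall's lemma give
\begin{equation*}
\omega_k(\widetilde\Phi(t,0))\le\alpha^k\exp\Big(k\alpha^k\int_0^{\infty}\|R(s)\|\dd s\Big)e^{-k\gamma't},
\end{equation*}
which proves $(a)$.

For $(b)$, let $T$ be a period and $r:=e^{-\gamma T}$. Consider the invertible maps $\Theta:=Q\Phi(T,0)$ and $\Theta_n:=Q\widetilde\Phi((n+1)T,nT)$ of $\one^\perp$, and note that $\Theta_n\to\Theta$. Write $\one^\perp=U\oplus V$, where $U$ and $V$ are the spectral subspaces of $\Theta$ for the eigenvalues of modulus at least $r$ and less than $r$ respectively. Since $\sigma_k(\Theta^n)\ge r^n$ while $\|\Theta^n|_V\|=o(r^n)$, we have $\dim U\ge k$.

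For $r_2<r_1<r$ close enough to $r$, there are norms on $U$ and $V$ for which $|\Theta u|\ge r_1|u|$ and $|\Theta v|\le r_2|v|$. For all $n$ beyond some $n_0$, the map $\Theta_n$ therefore preserves the cone $\{u+v:|v|\le|u|\}$, and multiplies $|u|$ by at least $r_2$ on it. This cone contains $U$, and $\Theta_{n_0-1}\cdots\Theta_0$ is invertible. Hence $r_2^{-n}\sigma_k(Q\widetilde\Phi(nT,0))$ is bounded away from zero, and we conclude by letting $r_2\to r$.
\end{proof}

The next lemma provides weights that are large when an agent is about to fall silent. Its second estimate says that in any window, they stay close to their upper bound only for a time of order $1/\beta$. This is what yields the correct prefactor in \eqref{eq:W}.

\begin{lem}[Anticipating weights]
\label{lem:Weights}
Assume \eqref{eq:Deg}. Let $0<\beta<\mu$ and $\delta:=(\mu-\beta)\tau$, and define
\begin{equation*}
u_i(t):=1+\beta\int_t^{\infty}\exp\Big(\int_t^s(\beta-d_i)\Big)\dd s,\qquad M:=\frac{2e^{\beta\theta}}{(1-\mu)(1-e^{-\delta})}.
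\end{equation*}
Then $\dot u_i=(d_i-\beta)u_i-d_i$ almost everywhere, and there is $K\ge1$ depending only on $\mu$ such that, for all $t\ge0$,
\begin{equation}
\label{eq:Weights}
1\le u_i(t)\le M\qquad\text{and}\qquad\beta\int_t^{t+\tau}u_i(s)\dd s\le KM.
\end{equation}
\end{lem}

\begin{proof}
Fix $i$, and set $f(t,s):=\exp(\int_t^s(\beta-d_i))$ and $p(t):=\int_t^{t+\tau}f(t,s)\dd s$. By \eqref{eq:Deg}, we have $f(t,s+\tau)\le e^{-\delta}f(t,s)$. Hence $u_i$ is finite, with
\begin{equation}
\label{eq:up}
u_i(t)\le1+\frac{\beta\,p(t)}{1-e^{-\delta}},
\end{equation}
and its equation follows by differentiation. For $t\le s\le t+\tau$, the second form of \eqref{eq:Deg} gives $\int_t^sd_i\ge(s-t-\theta)_+$. Therefore
\begin{equation*}
p(t)\le e^{\beta\theta}\Big(\frac1\beta+\frac1{1-\beta}\Big)\le\frac{e^{\beta\theta}}{\beta(1-\mu)},
\end{equation*}
and $u_i\le M$ follows.

We turn to the second estimate. A window is covered by $\lceil1/(1-\mu)\rceil$ intervals of length $\theta$, and $\beta\tau\le e^{\beta\theta}/(1-\mu)\le M$. By \eqref{eq:up}, it is thus enough to prove that for every $t_0\ge\theta$,
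\begin{equation}
\label{eq:Double}
\int_{t_0-\theta}^{t_0}\int_t^{t+\tau}f(t,s)\dd s\dd t\le C\beta^{-2}e^{\beta\theta}.
\end{equation}
We use that $\iint_{J\times J}e^{\beta(s-t)}\dd s\dd t\le\beta^{-2}e^{\beta|J|}$ for any bounded interval $J$. In particular, the pairs $(t,s)$ with $s\le t_0$ contribute at most $\beta^{-2}e^{\beta\theta}$. We sort the other pairs according to the integers $n,n'\ge1$ such that
\begin{equation*}
n-1\le\int_t^{t_0}d_i<n\qquad\text{and}\qquad n'-1\le\int_{t_0}^sd_i<n'.
\end{equation*}
Such a pair satisfies $f(t,s)\le e^{2-n-n'}e^{\beta(s-t)}$. Both $t$ and $s$ lie in the interval $J:=\{t'\ge0:-n<\int_{t_0}^{t'}d_i<n'\}$, on which the integral of $d_i$ is at most $n+n'$.

If $n+n'<\mu\tau$, the first form of \eqref{eq:Deg} forces $|J|<\tau$, and the second then gives $|J|\le\theta+n+n'$. These pairs contribute at most
\begin{equation*}
e^2\beta^{-2}e^{\beta\theta}\sum_{n,n'\ge1}e^{-(1-\beta)(n+n')}\le\frac{e^2}{(1-\mu)^2}\,\beta^{-2}e^{\beta\theta}.
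\end{equation*}
If $n+n'\ge\mu\tau$, then $f(t,s)\le e^{2-\delta}\le e^2$. The whole domain of integration has area $\theta\tau=\theta^2/(1-\mu)\le\beta^{-2}e^{\beta\theta}/(1-\mu)$, so \eqref{eq:Double} is proved.
\end{proof}

\begin{lem}[Volume contraction at any rate below $\mu$]
\label{lem:Fast}
Assume \eqref{eq:Deg}. Let $0<\gamma<\mu$ and $\rho:=\min\{1,(\mu-\gamma)\tau\}$. If
\begin{equation}
\label{eq:kFast}
k\ge C\rho^{-5}\,\frac{\tau e^{2\gamma\theta}}{1+\gamma\tau}
\end{equation}
with $C$ large enough, then \eqref{eq:Vol} holds with $\gamma'=\gamma+\rho/(4\tau)$ and with $\alpha$ depending only on $(\tau,\mu,\gamma)$.
\end{lem}

\begin{proof}
Since \eqref{eq:Deg} is invariant under time shifts, we may take $s=0$. We apply Lemma~\ref{lem:Weights} with $\beta:=\gamma+\rho/(2\tau)$, and set $\varepsilon:=\rho/(8K)$. Then $\delta\ge\rho/2$, and
\begin{equation}
\label{eq:Mbeta}
M\le C\rho^{-1}e^{\gamma\theta},\qquad\beta\ge\frac{\rho(1+\gamma\tau)}{2\tau}.
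\end{equation}

\paragraph*{Step 1 -- A change of variables} Define
\begin{equation*}
\kappa_i(t):=\frac{\beta}{M\tau}\int_t^{t+\tau}(t+\tau-s)u_i(s)\dd s,\qquad\psi_i:=u_i\exp\Big(\varepsilon\kappa_i-\frac{\varepsilon u_i}M\Big).
\end{equation*}
By \eqref{eq:Weights}, we have $0\le\kappa_i\le K$ and $\dot\kappa_i\le K/\tau-\beta u_i/M$. In particular $e^{-1}u_i\le\psi_i\le eu_i$. The equation for $u_i$ gives
\begin{equation}
\label{eq:psi}
\begin{aligned}
\frac{\dot\psi_i}{\psi_i}-d_i
&=-\beta-\frac{d_i}{u_i}-\frac\varepsilon M\big(d_i(u_i-1)-\beta u_i\big)+\varepsilon\dot\kappa_i\\
&\le-\beta+\frac{\varepsilon K}\tau-\frac{\varepsilon d_iu_i}M,
\end{aligned}
\end{equation}
where we used that $1/u_i\ge\varepsilon/M$. If $\dot x=-Lx$, the variables $y_i:=\psi_ix_i$ solve $\dot y=\Lambda y$ with
\begin{equation*}
\Lambda=\mathrm{diag}\Big(\frac{\dot\psi_i}{\psi_i}-d_i\Big)+\Big(\frac{a_{ij}\psi_i}{N\psi_j}\Big)_{i,j},\qquad\text{where}\quad\frac{\psi_i}{\psi_j}\le e^2u_i.
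\end{equation*}

\paragraph*{Step 2 -- The trace estimate} Let $P$ be an orthogonal projector of rank $k$. Since $\sum_jP_{ij}^2=P_{ii}$ and $\sum_ja_{ij}^2\le Nd_i$, the Cauchy--Schwarz inequality yields $\frac1N\sum_ja_{ij}|P_{ij}|\le(d_iP_{ii}/N)^{1/2}$. Combining this with \eqref{eq:psi} and $\sum_iP_{ii}=k$, we get
\begin{equation*}
\begin{aligned}
\tr(\Lambda P)&\le-k\Big(\beta-\frac{\rho}{8\tau}\Big)+\sum_{i=1}^Nu_i\bigg(e^2\sqrt{\frac{d_iP_{ii}}N}-\frac\varepsilon Md_iP_{ii}\bigg)\\
&\le-k\Big(\beta-\frac{\rho}{8\tau}\Big)+\frac{e^4M}{4\varepsilon}\cdot\frac1N\sum_{i=1}^Nu_i,
\end{aligned}
\end{equation*}
where each summand was maximised over the value of $d_iP_{ii}$. By \eqref{eq:Weights}, the integral of the last term over $[0,t]$ is at most
\begin{equation*}
\frac{2e^4K^2M^2}{\rho\beta}\Big(1+\frac t\tau\Big)\le\frac{k\rho}8\Big(1+\frac t\tau\Big),
\end{equation*}
the inequality being a consequence of \eqref{eq:kFast} and \eqref{eq:Mbeta}. By \eqref{eq:Trace}, the flow of $\dot y=\Lambda y$ over $[0,t]$ multiplies $k$-dimensional volumes by at most $(e^{1-\gamma't})^k$, because $\beta-\rho/(4\tau)=\gamma'$. As $e^{-1}\le\psi_i\le eM$, estimate \eqref{eq:Vol} follows with $\alpha=e^3M$.
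\end{proof}

For long windows, condition \eqref{eq:kFast} requires $k$ to be at least of order $\tau$. Smaller values of $k$ are handled by a different argument. An agent can only keep its position by listening to agents that point in the same direction, and in a configuration spread over $k$ dimensions, these form on average a fraction of order $1/k$ of the population.

\begin{lem}[Volume contraction in low dimensions]
\label{lem:Slow}
Assume \eqref{eq:Deg} and $\mu\tau\ge1$. For every $k\ge4/\mu$, estimate \eqref{eq:Vol} holds with
\begin{equation*}
\gamma'=\frac{e^{-2\tau/k}}{12\,\tau}\qquad\text{and}\qquad\alpha=2\sqrt{1+2\tau}.
\end{equation*}
\end{lem}

\begin{proof}
For a positive probability vector $\pi$, let $\ell^2(\pi)$ be the space $\R^N$ with the squared norm $\sum_i\pi_ix_i^2$. For $t\ge s$, the vector $\Phi(t,s)^\top\pi$ is again a positive probability vector. By Jensen's inequality, $\Phi(t,s)$ has norm at most one from $\ell^2(\Phi(t,s)^\top\pi)$ to $\ell^2(\pi)$.

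\paragraph*{Step 1 -- A single window} Let $\pi':=\Phi(\tau,0)^\top\pi$. We claim that
\begin{equation}
\label{eq:OneWindow}
\omega_k\big(\Phi(\tau,0):\ell^2(\pi')\to\ell^2(\pi)\big)\le e^{-k\gamma'\tau}.
\end{equation}
An orthonormal family of $k$ vectors of $\ell^2(\pi')$ can be viewed as a configuration $\xb(0)\in(\R^k)^N$ with $\sum_j\pi'_jx_j(0)x_j(0)^\top=I$. Let it evolve by the linear dynamics, and set
\begin{equation*}
z_i:=x_i(\tau),\qquad S:=\sum_i\pi_iz_iz_i^\top,\qquad\Sigma:=\tr S.
\end{equation*}
The matrix $S$ is the Gram matrix of the image family, so $S\preceq I$, and we have to bound $\sqrt{\det S}$. Since $z_i=\sum_j\Phi_{ij}(\tau,0)x_j(0)$, we have
\begin{equation}
\label{eq:Loss}
k-\Sigma=\sum_i\pi_i\sum_j\Phi_{ij}(\tau,0)\,|x_j(0)-z_i|^2.
\end{equation}

Fix $i$ with $z_i\neq0$. Let $v(\cdot)$ solve $\dot v=-Lv$ with $v_j(0)=|x_j(0)-z_i|^2$, so that the inner sum in \eqref{eq:Loss} equals $v_i(\tau)$. Set $\hat x_j:=x_j/|x_j|$, with $\hat x_j:=0$ if $x_j=0$. Jensen's inequality and the formula for the distance to a line give
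\begin{equation*}
v_j(t)\ge|x_j(t)-z_i|^2\ge|z_i|^2-\langle z_i,\hat x_j(t)\rangle^2\ge0.
\end{equation*}
As $a_{ij}\le1$, it follows that
\begin{equation*}
\dot v_i\ge|z_i|^2(d_i-w_i)_+-d_iv_i,\qquad\text{where}\quad w_i(t):=\frac1N\sum_j\frac{\langle z_i,\hat x_j(t)\rangle^2}{|z_i|^2}.
\end{equation*}
Let $\Omega_i:=\int_0^\tau w_i$. Using $d_i\le w_i+(d_i-w_i)_+$ and then \eqref{eq:Deg}, we obtain
\begin{equation}
\label{eq:Leak}
\frac{v_i(\tau)}{|z_i|^2}\ge\int_0^\tau(d_i-w_i)_+(s)\,e^{-\int_s^\tau d_i}\dd s\ge e^{-\Omega_i}\Big(1-e^{-\int_0^\tau(d_i-w_i)_+}\Big)\ge e^{-\Omega_i}-e^{-\mu\tau}.
\end{equation}
On the other hand, the bound $S\preceq I$ implies
\begin{equation*}
\sum_{i\,:\,z_i\ne0}\pi_i|z_i|^2\Omega_i=\int_0^\tau\frac1N\sum_j\langle S\hat x_j(t),\hat x_j(t)\rangle\dd t\le\tau.
\end{equation*}
Suppose that $\Sigma\ge k/2$. We insert \eqref{eq:Leak} into \eqref{eq:Loss} and apply Jensen's inequality with the weights $\pi_i|z_i|^2/\Sigma$. Since $2\tau/k\le\mu\tau/2$ and $\mu\tau\ge1$, this yields
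\begin{equation*}
k-\Sigma\ge\Sigma\big(e^{-\tau/\Sigma}-e^{-\mu\tau}\big)\ge\frac k2\,e^{-2\tau/k}\big(1-e^{-\mu\tau/2}\big)\ge\frac k6\,e^{-2\tau/k}.
\end{equation*}
The resulting bound on $k-\Sigma$ is also true if $\Sigma<k/2$. Hence $\det S\le(\Sigma/k)^k\le\exp(-\frac k6e^{-2\tau/k})$, which is \eqref{eq:OneWindow}.

\paragraph*{Step 2 -- Concatenation of windows} By shift invariance, it suffices to bound $\omega_k(\Phi(t,0))$. Fix $t$, and let $\pi(s):=\Phi(t,s)^\top\one/N$ for $s\in[0,t]$. Applying Step 1 to each complete window, and the norm bound to the remaining interval, we get
\begin{equation*}
\omega_k\big(\Phi(t,0):\ell^2(\pi(0))\to\ell^2(\one/N)\big)^{1/k}\le e^{-\gamma'\tau\lfloor t/\tau\rfloor}\le2e^{-\gamma't}.
\end{equation*}
Moreover, $-\dot\pi_j=\frac1N\sum_i\pi_ia_{ij}-d_j\pi_j\le\frac1N-d_j\pi_j$ and $\pi_j(t)=1/N$. Therefore
\begin{equation*}
N\pi_j(0)\le1+\int_0^te^{-\int_0^sd_j}\dd s\le1+\frac\tau{1-e^{-\mu\tau}}\le1+2\tau.
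\end{equation*}
The identity map from $\ell^2(\one/N)$ to $\ell^2(\pi(0))$ thus has norm at most $\sqrt{1+2\tau}$, and \eqref{eq:Vol} follows.
\end{proof}

We now construct the examples. Let $q\ge1$ be a power of two, and let $H$ be the Sylvester--Hadamard matrix of order $q$, namely a tensor power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, with $H=(1)$ if $q=1$. It is symmetric with entries $\pm1$, and satisfies $H^2=qI$ and $\tr H\ge0$. Its eigenvalue $\sqrt q$ therefore has multiplicity at least $q/2$. Given an integer $b\ge1$, let $B$ be the block-diagonal matrix made of $b$ copies of
\begin{equation*}
\frac12\begin{pmatrix}\one\one^\top+H&\one\one^\top-H\\ \one\one^\top-H&\one\one^\top+H\end{pmatrix}.
\end{equation*}
Each block maps $(y,-y)$ to $(Hy,-Hy)$. Thus $B$ is a symmetric $\{0,1\}$-matrix of order $2qb$, and there is a subspace $E\subset\R^{2qb}$ such that
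\begin{equation}
\label{eq:B}
B\one=q\one,\qquad E\perp\one,\qquad Bv=\sqrt q\,v\ \text{ for }v\in E,\qquad\dim E\ge qb/2.
\end{equation}
In the rest of the article, we set $m:=\lceil2/(1-\mu)\rceil\ge3$.

\begin{lem}[The Hadamard relay]
\label{lem:Relay}
Let $q$ and $b$ be as above, let $0<h\le\theta/2$, and suppose that
\begin{equation}
\label{eq:Gain}
g:=q^{-1/2}\big(1-e^{-h/(2mb)}\big)\ge e^{-\gamma(\theta-h)}.
\end{equation}
Then there is a periodic $\{0,1\}$-valued signal on $N=2mqb$ agents such that $\bar a_{ij}(t)\ge\mu$ for all $i,j,t$, and $\sigma_k(Q\Phi(t,0))\ge e^{-\gamma t}$ for all $k\le\dim E$ and $t\ge0$. In particular, $\N_\eta(\tau,\mu,\gamma)\ge qb/2$.
\end{lem}

\begin{proof}
Let $\ell:=\theta-h$, so that $\ell\ge h$ and $m\ell\ge\tau$. We split the agents into $m$ groups $G_r$ of size $2qb$, whose index $r\in\Z$ is read modulo $m$. We say that $i$ listens to $j$ when $a_{ij}=1$. Apart from the self-loops, the signal is defined by the following rules, for every $r\in\Z$.
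\begin{itemize}
\item On $[r\ell-h,r\ell)$, the group $G_r$ listens only to $G_{r-1}$, through the matrix $B$.
\item On $[r\ell,(r+1)\ell)$, the group $G_r$ listens to nobody.
\item Whenever neither rule applies to a group, its members listen to all $N$ agents.
\end{itemize}
Each group follows the first two rules for a time $\theta$ in every period $m\ell\ge\tau$. Hence each link is active for a time at least $\tau-\theta=\mu\tau$ in every window, and the signal belongs to $\G_\eta(\tau,\mu)$.

Take $v\in E$, and consider the scalar initial datum equal to $v$ on $G_0$ and to zero elsewhere. By \eqref{eq:B}, the solution of $\dot x=-Lx$ has zero mean and equals $\xi_r(t)v$ on $G_r$, where under the three rules respectively
\begin{equation*}
\dot\xi_r=\frac1{2mb}\big(q^{-1/2}\xi_{r-1}-\xi_r\big),\qquad\dot\xi_r=0,\qquad\dot\xi_r=-\xi_r.
\end{equation*}
These equations preserve nonnegativity. As $h\le\ell$, the function $\xi_{r-1}$ is constant on $[r\ell-h,r\ell]$, and integrating the first equation gives $\xi_r(r\ell)\ge g\,\xi_{r-1}((r-1)\ell)$ for $r\ge1$. For $t\in[r\ell,(r+1)\ell)$, we deduce that $\xi_r(t)\ge g^r\ge e^{-\gamma t}$. Thus $|Q\Phi(t,0)x|\ge e^{-\gamma t}|x|$ on a subspace of dimension $\dim E$, which is the bound on the singular values. The last assertion follows from Lemma~\ref{lem:Nonlin}-$(b)$.
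\end{proof}

It remains to combine these lemmas and to choose the parameters of the relay.

\begin{proof}[Proof of Theorem~\ref{thm:Main1}]
If $\gamma<\mu$, then $\N_\eta$ is finite by Proposition~\ref{prop:Deg}, Lemma~\ref{lem:Fast} and Lemma~\ref{lem:Nonlin}-$(a)$. Conversely, the constant signal with $a_{ij}=\mu$ for $i\ne j$ belongs to $\G_\eta(\tau,\mu)$ and has Laplacian $\mu Q$. By Lemma~\ref{lem:Nonlin}-$(b)$, it yields $N-1$ rates that do not exceed $\mu$. As $N$ is arbitrary, this proves $(i)$. From now on, we assume $0<\gamma\le\mu-1/\tau$, so that $\mu\tau>1$, and we set $s:=\gamma\tau$.

\paragraph*{Step 1 -- The upper bound} We claim that for $k\ge C\W$, estimate \eqref{eq:Vol} holds with some $\gamma'>\gamma$ and with $\alpha$ depending only on $(\tau,\mu,\gamma)$.

If $s\ge1/200$, then $s+\log(1+1/s)\le6(1+s)$, and the claim is Lemma~\ref{lem:Fast} with $\rho=1$. If $s<1/200$, then $s+\log(1+1/s)\le2\log(1/s)$. For $C$ large enough, the condition $k\ge C\W$ then implies both $k\ge4/\mu$ and $k\ge4\tau/\log(1/s)$. Lemma~\ref{lem:Slow} applies, and its rate satisfies $\gamma'\tau\ge\sqrt s/12>s$.

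The claim gives the upper bound in $(ii)$ by Lemma~\ref{lem:Nonlin}-$(a)$, and assertion $(iii)$ by \eqref{eq:Sing}.

\paragraph*{Step 2 -- The lower bound} It suffices to show that $1+\N_\eta\ge c(\W-1)$. Set $c_0:=1-e^{-1/(4m)}$ and $\zeta:=2+\log(1/c_0)$, which depend only on $\mu$.

Suppose first that $\gamma\theta\le\zeta$. We take $q=1$, $h=\theta/2$ and $b=\lfloor b_*\rfloor$, where
\begin{equation*}
b_*:=\frac{\theta}{4m\log(1+2/(\gamma\theta))}.
\end{equation*}
If $b\ge1$, then $g\ge(1+\gamma\theta/2)^{-1}\ge e^{-\gamma\theta/2}$, so \eqref{eq:Gain} holds. Whether or not $b\ge1$, we thus have $1+\N_\eta\ge b_*/2$. Bernoulli's inequality gives $\log(1+2/(\gamma\theta))\le\frac2{1-\mu}\log(1+1/s)$, whence
\begin{equation*}
1+\N_\eta\ge\frac{c\,\tau}{\log(1+1/s)}\ge c\,e^{-2\zeta}(\W-1).
\end{equation*}

Suppose now that $\gamma\theta>\zeta$. We take $h=1/\gamma\le\theta/2$ and $b=\lceil1/\gamma\rceil\le2h$, and let $q$ be the largest power of two not exceeding $c_0^2e^{2\gamma\theta-2}$. This last number is greater than one. Then $g\ge c_0q^{-1/2}\ge e^{1-\gamma\theta}$, which is \eqref{eq:Gain}, and
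\begin{equation*}
\N_\eta\ge\frac{qb}2\ge\frac{c_0^2}{4e^2}\cdot\frac{e^{2\gamma\theta}}\gamma\ge c(\W-1).
\end{equation*}

\paragraph*{Step 3 -- A bounded number of agents} With at most $N_0$ agents, there are at most $N_0-1$ finite rates, which together with Step 1 gives the upper bound. The lower bound is trivial if $N_0<2m$. It follows from Step 2 if $b=0$ there, or if the relay chosen there has at most $N_0$ agents. In the remaining case, we repeatedly halve $q$ and, once $q=1$, decrease $b$ by one, until $2mqb\le N_0$. Each step preserves \eqref{eq:Gain} and divides $qb$ by at most two. We thus end with $qb/2\ge N_0/(8m)$, and Lemma~\ref{lem:Relay} concludes the proof.
\end{proof}

\section{Exponentially many slow modes for connectivity-persistent topologies}
\label{sec:Con}

We finally consider linear dynamics on balanced graphs, which is the setting of \cite[Theorem 2]{BWS}. The variance is then nonincreasing, and one might expect far fewer slow modes. The next result shows that at a fixed rate, the gain is at most polynomial in $\tau$, even for undirected graphs.

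\begin{thm}[Number of slow modes under connectivity persistence]
\label{thm:Main2}
Let $\mu\in(0,1)$, $\tau>0$ and $\phi\equiv1$. Assertions $(i)$ and $(iii)$ of Theorem~\ref{thm:Main1} hold for the class $\G_{\lambda_2}(\tau,\mu)$. Moreover, there are $c,C>0$ depending only on $\mu$ such that, whenever $0<\gamma\le\mu-1/\tau$,
\begin{equation}
\label{eq:Bal}
c\,\tau^{-2}e^{2(1-\mu)\gamma\tau}\le1+\N_{\lambda_2}(\tau,\mu,\gamma)\le C\,\W.
\end{equation}
The lower bound is achieved by symmetric periodic $\{0,1\}$-valued signals. In particular, for every $\gamma\in(0,\mu)$,
\begin{equation*}
\lim_{\tau\to+\infty}\frac1\tau\log\N_{\lambda_2}(\tau,\mu,\gamma)=2(1-\mu)\gamma.
\end{equation*}
\end{thm}

In contrast with Theorem~\ref{thm:Main1}, we do not determine the polynomial prefactor in this case. The relay must be modified, because on an undirected graph nobody can listen to an agent that is silent. We therefore confine it to a fraction of about $1/\tau$ of the population.

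\begin{lem}[The undirected relay]
\label{lem:Sym}
Suppose that $\theta\ge4$, and set $\ell:=\theta-2$ and $\nu:=1/(2m\lceil\tau\rceil)$. Let $q$ be a power of two with $1\le q\le\nu^2e^{2\gamma\ell-2}$. Then there is a symmetric periodic $\{0,1\}$-valued signal in $\G_{\lambda_2}(\tau,\mu)\cap\G_\eta(\tau,\mu)$ for which some solution of the linear dynamics has at least $q/2$ rates not exceeding $\gamma$.
\end{lem}

\begin{proof}
Let $B$ and $E$ be as in \eqref{eq:B} with $b=1$. We take $N=q/\nu$ agents, divided into $m$ groups $G_r$ of size $2q$ and a set $Z$ containing all the others, so that $|Z|/N\ge1-1/\tau$. As before, the index $r\in\Z$ of a group is read modulo $m$. We say that $G_r$ is \textit{on duty} during $[r\ell-1,(r+1)\ell)$. Apart from the self-loops, the undirected links are the following.
\begin{itemize}
\item Any two agents of $Z$ are always linked.
\item When a group is not on duty, each of its members is linked to all of $Z$.
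\item On $[r\ell-1,r\ell)$, the groups $G_{r-1}$ and $G_r$ are linked through $B$.
\end{itemize}

Each group is on duty for a time $\theta-1$ in every period $m\ell\ge\tau$. Hence $\bar a_{ij}(t)\ge\mu+1/\tau$ whenever $i$ or $j$ lies in $Z$. The unweighted graph formed by all such pairs is connected, and its unnormalised Laplacian has the nonzero eigenvalues $|Z|$ and $N$. It follows that both $\lambda_2(\bar A(t))$ and $\eta(\bar A(t))$ are at least
\begin{equation*}
\Big(\mu+\frac1\tau\Big)\frac{|Z|}N\ge\Big(\mu+\frac1\tau\Big)\Big(1-\frac1\tau\Big)=\mu+\frac{\theta-1}{\tau^2}\ge\mu.
\end{equation*}

Given $v\in E$, consider again the initial datum equal to $v$ on $G_0$ and to zero elsewhere. Since $v\perp\one$, the solution vanishes on $Z$ and equals $\xi_r(t)v$ on $G_r$. Off duty, $\dot\xi_r=-(|Z|/N)\xi_r$. On $[r\ell,(r+1)\ell-1)$, the function $\xi_r$ is constant. On $[r\ell-1,r\ell)$, we have
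\begin{equation*}
\dot\xi_r=\nu\big(q^{-1/2}\xi_{r-1}-\xi_r\big),\qquad\dot\xi_{r-1}=\nu\big(q^{-1/2}\xi_r-\xi_{r-1}\big).
\end{equation*}
All the $\xi_r$ remain nonnegative, and solving this last system gives, for $r\ge1$,
\begin{equation*}
\xi_r(r\ell)\ge e^{-\nu}\sinh\Big(\frac\nu{\sqrt q}\Big)\,\xi_{r-1}((r-1)\ell)\ge\frac{\nu}{e\sqrt q}\,\xi_{r-1}((r-1)\ell)\ge e^{-\gamma\ell}\,\xi_{r-1}((r-1)\ell).
\end{equation*}
Therefore $\sigma_k(Q\Phi(r\ell,0))\ge e^{-\gamma r\ell}$ for all integers $r\ge0$ and $k\le\dim E$. We conclude by the equality case of \eqref{eq:Sing}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main2}]
Lemmas~\ref{lem:Fast} and~\ref{lem:Slow} only require \eqref{eq:Deg}, which holds by Proposition~\ref{prop:Deg}. The finiteness for $\gamma<\mu$, assertion $(iii)$ and the upper bound in \eqref{eq:Bal} thus follow as in Theorem~\ref{thm:Main1}, with \eqref{eq:Sing} in place of Lemma~\ref{lem:Nonlin}. The constant signal with Laplacian $\mu Q$ belongs to $\G_{\lambda_2}(\tau,\mu)$, so $\N_{\lambda_2}$ is infinite for $\gamma\ge\mu$.

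For the lower bound in \eqref{eq:Bal}, note that $\tau>1$ and $\gamma<1$. If $\theta<4$, then $\tau^{-2}e^{2\gamma\theta}\le e^8$ and there is nothing to prove. Otherwise, the number $q_*:=\nu^2e^{2\gamma\ell-2}$ is at least $c\,\tau^{-2}e^{2\gamma\theta}$. If $q_*<1$, the bound is again trivial. If $q_*\ge1$, we apply Lemma~\ref{lem:Sym} with the largest power of two $q\le q_*$, and obtain $\N_{\lambda_2}\ge q_*/4$. The limit follows from \eqref{eq:Bal}, since $\W\le1+e^{2\gamma\theta}/\gamma$.
\end{proof}

\end{document}
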